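# Exact Controllability of Nonlocal Thermistor Equations: Corners versus Smooth Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the temperature in the nonlocal thermistor problem can be steered exactly onto a given trajectory, from all nearby initial states, by a bounded heat transfer coefficient acting on the whole boundary. The conductivity is Lipschitz and bounded away from zero, and at positive temperatures it is smooth with nonvanishing derivative. Reference trajectories are positive, with controls strictly inside the bounds. The answer depends on the shape of the conductor. If a Lipschitz domain has one corner or edge, every such trajectory is locally exactly controllable in every time, with no smallness condition on the trajectory or the current. If the boundary is $C^\infty$ and the conductivity is not affine, then for every current and every sufficiently short time some trajectory is not. For an affine conductivity, controllability holds for all currents, times and trajectories if and only if Schiffer's overdetermined eigenvalue problem has no solution. We end with an explicit steady state on the disc that cannot be reached from any hotter state.

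## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with outward normal $\nu$, and write $Q_T=\Omega\times(0,T)$ and $S_T=\partial\Omega\times(0,T)$. This paper is about the controllability of the nonlocal thermistor problem
$$
\begin{gathered}
u_t-\Delta u=\mathcal F(u):=\frac{\lambda f(u)}{\left(\int_\Omega f(u)\,dx\right)^2}\quad\text{in }Q_T,\\
\partial_\nu u=-\beta u\quad\text{on }S_T,\qquad u(0)=u_0\quad\text{in }\Omega .
\end{gathered}\tag{1.1}
$$
For $N=2$, $u$ is the temperature in the cross-section of a long wire, $f$ is the electrical conductivity, and $\lambda>0$ is the square of the total current. For $N=1$ the equation describes a conductor at fixed voltage, with resistivity $f$. See Lacey (1995) and Tzanetis (2002) for the model. The control is the heat transfer coefficient $\beta$.

Sidi Ammi and Torres (2012) proposed this control for (1.1). They minimize $\int_{Q_T}u+\int_{S_T}\beta^2$ under pointwise bounds on $\beta$, and describe minimizers through the boundary values of an adjoint state. Optimal Robin coefficients for local equations are studied by Mazari and Privat (2021) and Casas and Mateos (2025). These works select the best temperature that cooling can produce, but do not determine which temperatures it can produce. The basic question is whether a small disturbance of an operating regime can always be cancelled, exactly and in finite time, by adjusting $\beta$.

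For local equations, such questions are answered by the Carleman estimates of Fursikov and Imanuvilov (1996). The linearization of (1.1), however, contains an integral operator, which Carleman weights do not absorb. Null controllability of heat equations with an integral term is known in the following cases:

- time-independent analytic kernels (Fernández-Cara, Lü and Zuazua, 2016);
- certain time-independent separable kernels in one dimension (Micu and Takahashi, 2018);
- constant kernels (Hernández-Santamaría and Le Balc'h, 2021);
- time-independent kernels that satisfy the Fattorini–Hautus test (Ervedoza, Le Balc'h and Tucsnak, 2022; Olive, 2026);
- time-dependent kernels that decay exponentially at the final time (Biccari and Hernández-Santamaría, 2019).

Along a general trajectory of (1.1) the kernel is time dependent, merely Hölder continuous, and bounded away from zero. None of these results applies, and to our knowledge the question has not been answered for (1.1).

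We show that the answer is geometric. For a strictly monotone conductivity, under the hypotheses of Section 2, a single corner makes every positive trajectory with unsaturated control locally exactly controllable. In a $C^\infty$ domain this always fails for some trajectory on a short time interval, unless $f$ is affine. The affine case is governed by the problem
$$
\Delta e+\kappa e=0\ \text{ in }\Omega,\qquad e=1,\quad \partial_\nu e=0\ \text{ on }\partial\Omega .\tag{1.2}
$$
We call $\Omega$ a *Schiffer domain* if (1.2) has a weak solution for some $\kappa>0$. When $N\ge2$ and $\partial\Omega$ is homeomorphic to a sphere, this is equivalent to the failure of the Pompeiu property (Williams, 1976). Balls are Schiffer domains. Other examples were found recently; see Guo (2026) and the references there.

The positive result starts from a principle of inverse scattering: a source that does not vanish at a corner is visible from outside (Blåsten, 2018). We prove a quantitative parabolic version and use it to read the nonlocal term of the adjoint equation at the corner. We then use the telescoping argument of Miller (2010), and a quadratic iteration like that of Alabau-Boussouira, Cannarsa and Urbani (2022). The negative result is a quadratic obstruction, in the spirit of Beauchard and Marbach (2020). The main work there is to construct, in an arbitrary smooth domain, a trajectory with a nonzero adjoint state that is invisible from the boundary.

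## 2. Outline of the paper and Hypotheses

Fix $0<m<M$ and put $\beta_0=(m+M)/2$. The admissible controls form the set
$$
U_M=\{\beta\in L^\infty(S_T):\ m\le\beta\le M\}.
$$
Initial data belong to $L^\infty(\Omega)$. We use two hypotheses.

(H1) $f:\mathbb R\to\mathbb R$ is Lipschitz continuous and $\inf f>0$.

(H2) On $(0,\infty)$, $f$ is of class $C^\infty$ and $f'$ does not vanish.

A solution $\bar u$ of (1.1) with control $\bar\beta$ is an *interior trajectory* if, for some $\eta>0$,
$$
\bar u\ge\eta,\qquad m+\eta\le\bar\beta\le M-\eta .\tag{2.1}
$$
It is *locally exactly controllable* if there is $\delta>0$ such that, whenever $\|u_0-\bar u(0)\|_\infty\le\delta$, some $\beta\in U_M$ gives $u(T)=\bar u(T)$.

For $N\ge2$ and $\Theta\in(0,2\pi)\setminus\{\pi\}$, consider the wedge
$$
W=\{x\in\mathbb R^N:\ |\arg(x_1+ix_2)|<\Theta/2\}.
$$
We say that $\Omega$ *has a corner* if, after a rigid motion, it coincides near $0$ with the image of such a wedge under a local $C^1$ diffeomorphism $\Psi$ with $\Psi(0)=0$ and $D\Psi(0)=\mathrm{Id}$. Polygons, polyhedra and finite cylinders have corners.

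**Theorem 2.1.** *Assume (H1)–(H2). Let $\Omega$ be a bounded Lipschitz domain that either has a corner or is of class $C^\infty$. The following are equivalent.*

*(i) For all $\lambda>0$ and $T>0$, every interior trajectory is locally exactly controllable.*

*(ii) Either $\Omega$ has a corner, or $f$ is affine on $(0,\infty)$ and $\Omega$ is not a Schiffer domain.*

This follows from Theorems 3.1, 4.1 and 5.1. Section 3 treats corners, Section 4 smooth domains, and Section 5 affine conductivities. Section 6 gives an explicit example. For non-affine $f$, we make no claim about boundaries that are neither $C^\infty$ nor have a corner.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $c$ for constants that may change from line to line. Hölder norms refer to the Euclidean distance in $(x,t)$. Fix an open ball $B\supset\overline\Omega$ and let $\omega=B\setminus\overline\Omega$. We use three known facts. The first two are standard parabolic theory (Ladyzhenskaya, Solonnikov and Ural'ceva, 1968; see also Nittka, 2014, for Lipschitz domains).

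**(P1)** Let $0\le\beta\le M$ and let $F,g,u_0$ be bounded. The problem $u_t-\Delta u=F$ in $Q_T$, $\partial_\nu u+\beta u=g$ on $S_T$, $u(0)=u_0$ has a unique weak solution, and the comparison principle holds. The solution is bounded, and is continuous on $\overline{Q_T}$ if $u_0\in C(\overline\Omega)$. For some $\alpha\in(0,1/2)$ and each $t_0>0$, its norm in $C^\alpha(\overline\Omega\times[t_0,T])$ is bounded in terms of $\Omega,M,t_0,T$ and the sup norms of the data.

**(P2)** Let $z_t-\Delta z=Vz+F$ in $B\times(0,\tau)$, with $z=0$ on $\partial B$, $\tau\le1$ and $V$ bounded. Then, with $c$ depending only on $B$, $\alpha$ and $\sup|V|$,
$$
\sup_t\|z(t)\|_{C^1(\overline B)}\le c\big(\|z(0)\|_{C^1(\overline B)}+\|F\|_{L^{N+3}}\big)\quad\text{if }z(0)|_{\partial B}=0,
$$
$$
\|z\|_{C^\alpha(\overline B\times[\tau/2,\tau])}\le e^{c/\tau}\big(\|z(0)\|_{L^2(B)}+\|F\|_{L^\infty}\big).
$$

**(P3)** If $F=0$ in (P2), then $\|z(\tau)\|_{L^2(B)}\le e^{c/\tau}\|z\|_{L^2(\omega\times(0,\tau))}$, where $c$ also depends on $\omega$ (Fursikov and Imanuvilov, 1996; Fernández-Cara and Zuazua, 2000).

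By (H1), for all bounded $u$ and $z$,
$$
\|\mathcal F(u+z)-\mathcal F(u)\|_p\le c\|z\|_p,\qquad p=2,\infty,\tag{2.2}
$$
where $c$ depends on $\|u\|_\infty$ but not on $z$. Hence (1.1) has a unique bounded weak solution on every $[0,T]$. It is nonnegative if $u_0\ge0$.

At a function $u$ with positive infimum, the derivative of $\mathcal F$ and its adjoint are
$$
\mathcal F'(u)z=az-b\int_\Omega az\,dx,\qquad
\mathcal F'(u)^*\varphi=a(\varphi-\theta),\tag{2.3}
$$
where
$$
R=\int_\Omega f(u)\,dx,\qquad a=\frac{\lambda f'(u)}{R^2},\qquad b=\frac{2f(u)}{R},\qquad \theta=\int_\Omega b\varphi\,dx .
$$

## 3. Existence of an exact control in a domain with a corner

**Theorem 3.1.** *Assume (H1)–(H2) and that $\Omega$ has a corner. For all $\lambda,T>0$, every interior trajectory is locally exactly controllable, with a control satisfying*
$$
\|\beta-\bar\beta\|_{L^\infty(S_T)}\le c\,\|u_0-\bar u(0)\|_\infty .
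$$
*The constants $c$ and $\delta$ depend on the trajectory only through $\eta$ and $\sup\bar u$.*

The proof uses only two continuous derivatives of $f$. We may assume $T\le1$, since once the trajectory is reached one can follow it with $\bar\beta$. We place the corner at $0$.

### 3.1. Derivation of the adjoint system

We shall control the perturbation in $B$ by a source supported in $\omega$, and then recover $\beta$ from the flux through $\partial\Omega$. Let $a,b$ be the coefficients in (2.3) along $\bar u$. By (P1) and (H2), they belong to $C^\alpha(\overline\Omega\times[T/2,T])$, and $|a|$ has a positive lower bound. The linearized system is
$$
z_t-\Delta z=1_\Omega\Big(az-b\int_\Omega az\,dx\Big)+1_\omega v\ \text{ in }B,\qquad z=0\ \text{ on }\partial B,\tag{3.1}
$$
and its adjoint is
$$
-\varphi_t-\Delta\varphi=1_\Omega\,a\,(\varphi-\theta(t))\ \text{ in }B,\qquad\varphi=0\ \text{ on }\partial B.\tag{3.2}
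$$
The difficulty is to estimate $\theta(t)=\int_\Omega b\varphi\,dx$ from the values of $\varphi$ in $\omega$.

### 3.2. A priori estimates

**Lemma 3.2.** *Let $I$ be a compact interval of length $\tau\le1$. Suppose that $-\varphi_t-\Delta\varphi=1_\Omega S$ in $B\times I$ in the sense of distributions, and put*
$$
A=\|\varphi\|_{C^\alpha(\overline B\times I)}+\|S\|_{C^\alpha(\overline\Omega\times I)},\qquad D=\|\varphi\|_{L^1(\omega\times I)},\qquad\gamma=\alpha^2/2 .
$$
*There are $c>0$ and $r_0\in(0,1)$, depending only on $\Omega,B,\alpha$, such that*
$$
|\varphi(0,t)|+|S(0,t)|\le c\,\tau^{-2}\big(r^\gamma A+r^{-N-3}D\big)\qquad(t\in I,\ 0<r\le r_0).
$$

*Proof.* Let $e_1=(1,0,\dots,0)$. Since $-e_1\notin\overline W$, we can fix $\rho>0$ so that the closed ball $\overline B(-e_1,2\rho)$ misses $\overline W$. Then $\overline B(-re_1,\rho r)\subset\omega$ for small $r$. Average $\varphi$ over the product of this ball with a subinterval of $I$ of length $\tau r$ containing $t$. This gives
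$$
|\varphi(0,t)|\le c\big(r^\alpha A+\tau^{-1}r^{-N-1}D\big),\qquad t\in I.\tag{3.3}
$$

Choose $H\in C^\infty(\mathbb R^N)$ with
$$
H(x)=\frac{\operatorname{Re}\,(1+x_1+ix_2)^3}{|x+e_1|^{N+4}}\qquad\text{for }|x+e_1|\ge\rho .
$$
In this region $H$ is harmonic, being a translated Kelvin transform of a harmonic cubic. Also $|H|\le c(1+|x|)^{-N-1}$.

Integration of the displayed function in $x_3,\dots,x_N$ gives $c_N\operatorname{Re}(1+x_1+ix_2)^{-3}$, with $c_N>0$. Since $\int_0^\infty s(1+se^{i\sigma})^{-3}ds=e^{-2i\sigma}/2$ for $|\sigma|<\pi$, polar coordinates yield
$$
\int_WH\,dx=\frac{c_N}{2}\int_{-\Theta/2}^{\Theta/2}\cos2\sigma\,d\sigma=\frac{c_N}{2}\sin\Theta\neq0 .
$$
Put $H_r(x)=r^{-N}H(x/r)$. As $r\to0$, $1_\Omega(rx)\to1_W(x)$ almost everywhere. By dominated convergence and scaling, for small $r$,
$$
\Big|\int_\Omega H_r\,dx\Big|\ge\frac1c,\qquad\int_{\mathbb R^N}|H_r|\,dx\le c,\qquad\int_{\mathbb R^N}|x|^\alpha|H_r|\,dx\le cr^\alpha .\tag{3.4}
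$$

Fix $\chi\in C_c^\infty(B)$ equal to $1$ near $\overline\Omega$. Then $\Delta(\chi H_r)$ vanishes in $\Omega$ and is bounded by $cr^{-N-2}$. Let $\ell=\tau r^{\alpha/2}$, and take a subinterval of $I$ of length $\ell$ containing $t$. Choose a smooth $\psi\ge0$, compactly supported in its interior, with $\int\psi=1$ and $\sup\psi+\int|\psi'|\le c/\ell$. Testing the equation with $\psi\chi H_r$ gives
$$
\int_I\!\int_\Omega\psi SH_r=\int_I\!\int_B\psi'\varphi\chi H_r-\int_I\!\int_\omega\psi\varphi\,\Delta(\chi H_r).
$$
By (3.4), the left side differs from $S(0,t)\int_\Omega H_r$ by at most $cA(r^\alpha+\ell^\alpha)\le cAr^\gamma$. By (3.3) and (3.4), the absolute value of the right side is at most
$$
c\,\ell^{-1}\big(r^\alpha A+\tau^{-1}r^{-N-1}D+r^{-N-2}D\big)\le c\,\tau^{-2}\big(r^{\alpha/2}A+r^{-N-3}D\big).
$$
The first inequality in (3.4) finishes the proof. ∎

**Lemma 3.3.** *There is $c$ such that every solution of (3.2) on an interval $[t_0,t_0+\tau]\subset[T/2,T]$, with final value in $L^2(B)$, satisfies*
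$$
\|\varphi(t_0)\|_{L^2(B)}\le e^{c/\tau}\,\|\varphi\|_{L^1(\omega\times(t_0,t_0+\tau))}.
$$

*Proof.* Put $E(t)=\|\varphi(t)\|_{L^2(B)}$. Take $[s,s+\sigma]\subset[t_0,t_0+\tau]$ and $I=[s,s+\sigma/2]$. Define $A$ and $D$ as in Lemma 3.2, with $S=a(\varphi-\theta)$.

The energy estimate gives $|\theta(t)|\le cE(t)\le cE(s+\sigma)$ on $[s,s+\sigma]$. Apply (P2), backward in time, with $V=1_\Omega a$ and $F=-1_\Omega a\theta$. Since $a$ and $b$ are Hölder continuous, we get
$$
A\le e^{c/\sigma}E(s+\sigma).
$$
On $I$, subtract from $\varphi$ the solution with this potential and source and with zero final value. Its $L^2(B)$ norm is at most $c\sup_I|\theta|$. Applying (P3) to the difference gives
$$
E(s)\le e^{c/\sigma}\Big(\|\varphi\|_{L^2(\omega\times I)}+\sup_I|\theta|\Big).
$$
Here $\|\varphi\|_{L^2(\omega\times I)}\le(AD)^{1/2}\le r^\gamma A+r^{-\gamma}D$. Moreover,
$$
\theta(t)=\varphi(0,t)-\frac{S(0,t)}{a(0,t)},
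$$
so Lemma 3.2 bounds $\theta$. Thus, for a constant $K$ and all $r\le r_0$,
$$
E(s)\le e^{K/\sigma}\big(r^\gamma E(s+\sigma)+r^{-N-3}D\big).
$$

Choose $r=e^{-L/\sigma}$, where $\gamma L\ge K+1$ and $e^{-L}\le r_0$. With $K_1=K+(N+3)L$, we obtain
$$
e^{-K_1/\sigma}E(s)-e^{-(K_1+1)/\sigma}E(s+\sigma)\le\|\varphi\|_{L^1(\omega\times(s,s+\sigma))}.
$$
Divide $[t_0,t_0+\tau)$ into consecutive intervals of lengths $\sigma_n=\tau(1-q)q^n$, $n\ge0$, where $q=K_1/(K_1+1)$. Since $(K_1+1)/\sigma_n=K_1/\sigma_{n+1}$, the corresponding inequalities telescope. As $E$ is bounded, their sum proves the lemma with $c=K_1(K_1+1)$. ∎

Solutions of (3.1) and (3.2) satisfy
$$
\int_Bz\varphi\,dx\,\Big|_{t_0}^{t_0+\tau}=\int_{t_0}^{t_0+\tau}\!\!\int_\omega v\varphi\,dx\,dt .
$$
Lemma 3.3 and the Hahn–Banach theorem therefore give, for each $z(t_0)\in L^2(B)$, a control for (3.1) with
$$
z(t_0+\tau)=0,\qquad\|v\|_{L^\infty}\le e^{c/\tau}\|z(t_0)\|_{L^2(B)}.\tag{3.5}
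$$

### 3.3. Proof of Theorem 3.1

Let $\varepsilon=\|u_0-\bar u(0)\|_\infty$. Let $w$ solve the heat equation in $Q_T$ with zero flux and $w(0)=u_0-\bar u(0)$, so that $|w|\le\varepsilon$. Put $\zeta(t)=\max(1-2t/T,0)$. Consider in $B$ the equation
$$
z_t-\Delta z=1_\Omega\big[\mathcal F(\bar u+\zeta w+z)-\mathcal F(\bar u)-\zeta'w\big]+1_\omega v,\tag{3.6}
$$
with zero initial and boundary values. By (2.2) it is solvable for every bounded $v$. For $n\ge1$ set
$$
t_n=T-\frac{T}{2n},\qquad\tau_n=t_{n+1}-t_n,\qquad\varepsilon_n=\|z(t_n)\|_{C^1(\overline B)} .
$$
On $(0,t_1)$ take $v=0$. By (2.2), Gronwall's inequality and (P2), $\|z(t)\|_{C^1}\le c\varepsilon$ for $t\le t_1$.

On $(t_n,t_{n+1})$ use the control (3.5) that steers the linear system from $z(t_n)$ to zero. The same estimates give $\|z(t)\|_{C^1}\le e^{c/\tau_n}\varepsilon_n$ there. Also
$$
\|\mathcal F(\bar u+z)-\mathcal F(\bar u)-\mathcal F'(\bar u)z\|_\infty\le c\|z\|_\infty^2 .
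$$
This follows from Taylor's formula if $\|z\|_\infty\le\eta/2$, and from (2.2) otherwise. The difference between the nonlinear and the linear solution starts from zero, and solves (3.1) with this remainder in place of $1_\omega v$. Hence, for a constant $L>0$,
$$
\sup_{[t_n,t_{n+1}]}\|z(t)\|_{C^1}\le e^{Ln^2}\varepsilon_n,\qquad\varepsilon_{n+1}\le e^{Ln^2}\varepsilon_n^2 .
$$
Since $\sum_{n\ge1} n^22^{-n}=6$, induction gives $\varepsilon_n\le(e^{6L}\varepsilon_1)^{2^{n-1}}$. Since $n^2\le3\cdot2^{n-1}$, it follows that
$$
\sup_{[t_n,t_{n+1}]}\|z(t)\|_{C^1}\le(e^{9L}\varepsilon_1)^{2^{n-1}} .
$$
For small $\varepsilon$, therefore, $\|z(t)\|_{C^1}\le c\varepsilon$ on $[0,T)$, and $z(t)\to0$ as $t\to T$.

Finally, set
$$
u=\bar u+\zeta w+z\ \text{ in }Q_T,\qquad\beta=\frac{\bar\beta\bar u-\nabla z\cdot\nu}{u}\ \text{ on }S_T .
$$
By (2.1), for small $\varepsilon$ we have $u\ge\eta/2$, $|\beta-\bar\beta|\le c\varepsilon$ and $\beta\in U_M$. By (3.6) and Green's formula, $u$ is the weak solution of (1.1) with this control, and $u(T)=\bar u(T)$. All constants have the stated dependence. ∎

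**Remark 3.4.** The corner was used only to estimate the source $a\theta$. If $\mathcal F$ is replaced by $0$, then $a=0$. In that case Lemma 3.3 holds on any time interval of length at most $1$, and both it and the construction above are valid in every Lipschitz domain. In particular, each $z_0\in L^\infty(\Omega)$ is the initial value of a solution $z$ of the heat equation in $Q_T$ with
$$
z(T)=0,\qquad\|z\|_{L^\infty(Q_T)}+\|\partial_\nu z\|_{L^\infty(S_T)}\le c\|z_0\|_\infty .
$$

The uniformity of $\delta$ gives a global statement, of the type proved for local equations by Coron and Trélat (2004). No stability assumption is needed.

**Corollary 3.5.** *Under the assumptions of Theorem 3.1, fix $\lambda>0$. Let $(w_s,\beta_s)$, $0\le s\le1$, be steady states that satisfy (2.1) with a common $\eta$, and let $s\mapsto w_s$ be continuous in $L^\infty(\Omega)$. Then some admissible control steers $w_0$ exactly to $w_1$ in finite time.*

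*Proof.* For $T=1$, a single $\delta$ works for every $w_s$. Choose $n$ with $\|w_{(k+1)/n}-w_{k/n}\|_\infty\le\delta$ for $0\le k<n$, and concatenate the $n$ controls. ∎

## 4. Nonexistence of an exact control in a smooth domain

**Theorem 4.1.** *Assume (H1)–(H2). Let $\Omega$ be of class $C^\infty$, and suppose that $f$ is not affine on $(0,\infty)$. For every $\lambda>0$ and every sufficiently small $T>0$, there are an interior trajectory $\bar u$ and a function $\varphi\in C^{2,1}(\overline{Q_T})$, with $\varphi(0)\ne0$, that have the following property. If $\beta\in U_M$ and $\|u_0-\bar u(0)\|_\infty\le\sqrt T$, then $z=u-\bar u$ satisfies*
$$
\int_\Omega z(T)\varphi(T)\,dx\ \ge\ \int_\Omega z(0)\varphi(0)\,dx-\|z(0)\|_2^2+\frac18\int_{Q_T}z^2\,dx\,dt .\tag{4.1}
$$
*In particular, $\bar u$ is not locally exactly controllable.*

Write $\mathcal G(u,\varphi)=\mathcal F'(u)^*\varphi$. We shall solve the system
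$$
\begin{gathered}
u_t-\Delta u=\mathcal F(u),\qquad-\varphi_t-\Delta\varphi=\mathcal G(u,\varphi)\quad\text{in }Q_T,\\
\varphi=\partial_\nu\varphi=0\quad\text{on }S_T .
\end{gathered}\tag{4.2}
$$
It has two boundary conditions for $\varphi$ and none for $u$. The control will be defined afterwards as $-\partial_\nu u/u$. In the notation of (2.3), put
$$
q(u,\varphi)=\frac{\lambda f''(u)}{R^2}(\varphi-\theta).
$$
Differentiation shows that
$$
D_u\mathcal G(u,\varphi)z=qz+\sum_{i=1}^2k_i\int_\Omega l_iz\,dx,\tag{4.3}
$$
where $l_1=f'(u)$, $l_2=f'(u)\varphi$, and $k_1,k_2$ are smooth whenever $u>0$ and $\varphi$ are smooth.

Choose $u_*>0$ with $f''(u_*)\ne0$. Choose a positive $u^0\in C^\infty(\overline\Omega)$ with $u^0=u_*$ and $\partial_\nu u^0=-\beta_0u_*$ on $\partial\Omega$. Let $d\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near the boundary. Since $\int_\Omega(d+h)^{-2}dx\le c/h$, we have
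$$
\|z\|_1\le ch^{-1/2}\|(d+h)z\|_2,\qquad0<h\le1 .\tag{4.4}
$$

### 4.1. Construction of an approximate solution

Below, $O(t^K)$ means $t^K$ times a function that is smooth for $x\in\overline\Omega$ and small $|t|$.

**Lemma 4.2.** *For each integer $K\ge1$ there are polynomials $\tilde u,\tilde\varphi$ in $t$, with coefficients in $C^\infty(\overline\Omega)$, that satisfy the boundary conditions in (4.2) exactly and the two equations up to $O(t^K)$. Moreover, $\tilde u(0)=u^0$ and $q(u^0,\tilde\varphi(0))=1$ on $\partial\Omega$.*

*Proof.* The first equation recursively determines the Taylor coefficients of $\tilde u$ up to order $K$ from $u^0$. Let $a,b$ be the coefficients in (2.3) along $\tilde u$.

Take $\phi_0\in C^\infty(\overline\Omega)$ and a polynomial $\vartheta(t)$ of degree less than $K$. There is a unique $\phi=\sum_{i\le K}\phi_it^i/i!$ such that
$$
-\phi_t-\Delta\phi=a(\phi-\vartheta)+O(t^K).
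$$
Its coefficients have the form
$$
\phi_i=(-\Delta)^i\phi_0+P_i\phi_0+g_i .
$$
Here $P_i$ is a differential operator of order at most $2i-2$, the smooth function $g_i$ depends linearly on $\vartheta(0),\dots,\vartheta^{(i-1)}(0)$, and $P_0=0$, $g_0=0$.

Let $\mathcal V$ be the vector space of pairs $(\phi_0,\vartheta)$ for which $\phi_i=\partial_\nu\phi_i=0$ on $\partial\Omega$ for all $i\le K$. In normal coordinates, these conditions successively prescribe the normal derivatives of $\phi_0$ of orders $0,1,\dots,2K+1$. They can therefore be met for every $\vartheta$. Define linear functionals on $\mathcal V$ by
$$
C_i=\frac{d^i}{dt^i}\Big(\vartheta-\int_\Omega b\phi\,dx\Big)\Big|_{t=0}\quad(0\le i<K),\qquad\ell=\int_\Omega b(0)\phi_0\,dx .
$$

We claim that $\ell$ does not vanish identically on $\bigcap_i\ker C_i$. Otherwise $\ell$ is a linear combination of the $C_i$. It is nonzero, since $\mathcal V$ contains $C_c^\infty(\Omega)\times\{0\}$. Hence $\ell=\sum_{i\le j}\mu_iC_i$ for some $j<K$, with $\mu_j\ne0$.

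Take an element of $\mathcal V$ with $\vartheta=t^j/j!$. Then $g_i=0$ for $i\le j$, so the normal derivatives of $\phi_0$ vanish on $\partial\Omega$ up to order $2j+1$. Multiply $\phi_0$ by $\chi(d/\varepsilon)$, where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. The pair stays in $\mathcal V$, and the new $\phi_0$ tends to zero in $C^{2j}(\overline\Omega)$ as $\varepsilon\to0$. Thus $\phi_i\to0$ uniformly for $i\le j$. It follows that $\ell\to0$, that $C_i\to0$ for $i<j$, and that $C_j\to1$. This contradicts $\mu_j\neq0$ and proves the claim.

Choose an element with all $C_i=0$ and $\ell\ne0$, and let $\tilde\varphi=\phi$. Then $\vartheta=\int_\Omega b\tilde\varphi\,dx+O(t^K)$, which gives the second equation. On $\partial\Omega$, $q(u^0,\tilde\varphi(0))$ is the nonzero constant $-\lambda f''(u_*)\ell/R^2$. We rescale $\tilde\varphi$ to make it equal to $1$. ∎

### 4.2. A priori estimates and convergence

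Put $T=h^2$ and $t=h^2\tau$, with $0<h\le1$, and let $J=(-\pi,\pi)$. For even $n$ define
$$
\|z\|_{n,h}=\sum_{2j+|k|\le n}\|\partial_\tau^j(h\partial_x)^kz\|_{L^2(\Omega\times J)} .
$$
Let $Y^n$ be the space of functions on $\Omega\times\mathbb R$ that satisfy $z(x,\tau+2\pi)=-z(x,\tau)$ and have these derivatives in $L^2$ over bounded time intervals. A function with finite norm and compact time support in $J$ extends to an element of $Y^n$. Working with antiperiodic functions avoids initial and final conditions.

**Lemma 4.3.** *Let $s\ge2$ be even. There is a linear map $(g_1,g_2)\mapsto(z,p)$ from $Y^s\times Y^s$ to $Y^s\times Y^{s+2}$ such that*
$$
z_\tau-h^2\Delta z=hg_1,\qquad-p_\tau-h^2\Delta p=z+g_2,\qquad p=\partial_\nu p=0\ \text{ on }\partial\Omega,
$$
*and, with $c$ independent of $h$,*
$$
\|z\|_{s,h}+\|p\|_{s+2,h}+h^{-1}\|dz\|_{s,h}\le c\big(\|g_1\|_{s,h}+\|g_2\|_{s,h}\big).\tag{4.5}
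$$

*Proof.* Expand in the modes $e^{i\xi\tau}$, $\xi\in\mathbb Z+\frac12$. For a Fourier coefficient $w$ put
$$
[w]_n=|\xi|^{n/2}\|w\|_2+h^n\|w\|_{H^n(\Omega)} .
$$
Sobolev interpolation gives $|\xi|^{(n-k)/2}h^k\|w\|_{H^k}\le c[w]_n$ for $0\le k\le n$. Since $|\xi|\ge\frac12$, the norm of $Y^n$ is equivalent to $(\sum_\xi[w_\xi]_n^2)^{1/2}$, uniformly in $h$.

The problem $(\xi^2+h^4\Delta^2)w=g$, $w\in H_0^2(\Omega)$, has a unique solution, and $\xi^2\|w\|_2\le\|g\|_2$. Elliptic regularity and interpolation give
$$
\begin{aligned}
h^{n+4}\|w\|_{H^{n+4}}&\le ch^n\|g\|_{H^n}+c\,\xi^2h^n\|w\|_{H^n}\\
&\le ch^n\|g\|_{H^n}+\tfrac12h^{n+4}\|w\|_{H^{n+4}}+c|\xi|^{(n+4)/2}\|w\|_2 .
\end{aligned}
$$
Hence $[w]_{n+4}\le c[g]_n$. Similarly, the solution of $(i\xi-h^2\Delta)w=g$ in $H_0^1(\Omega)$ satisfies $|\xi|\|w\|_2\le\|g\|_2$, and then $[w]_{n+2}\le c[g]_n$.

Use the first estimate to solve
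$$
(-\partial_\tau^2+h^4\Delta^2)p=hg_1+(\partial_\tau-h^2\Delta)g_2,\qquad p=\partial_\nu p=0\ \text{ on }\partial\Omega,
$$
and set $z=-p_\tau-h^2\Delta p-g_2$. This gives both equations and the bounds for $z$ and $p$. The product $dz$ vanishes on $\partial\Omega$ and satisfies
$$
(\partial_\tau-h^2\Delta)(dz)=h\big(dg_1-2\nabla d\cdot h\nabla z-hz\Delta d\big).
$$
The second estimate, with $n=s-2$, gives the remaining bound. ∎

From now on let $s=2N+8$ and $K=2s+1$. Take $\tilde u,\tilde\varphi$ from Lemma 4.2 and put $\varphi^0=\tilde\varphi(0)$.

**Lemma 4.4.** *For small $h$ and $T=h^2$, system (4.2) has a solution $(\bar u,\varphi)$ in $C^{2,1}(\overline{Q_T})$ such that, as $h\to0$,*
$$
\sup_{0\le t\le T}\Big(\|\bar u(t)-u^0\|_{C^1(\overline\Omega)}+\|\varphi(t)-\varphi^0\|_{C^1(\overline\Omega)}\Big)\to0 .
$$

*Proof.* We look for $\bar u=\tilde u+z$ and $\varphi=\tilde\varphi+h^2p$. Let $r_1,r_2$ be the residuals of $(\tilde u,\tilde\varphi)$ in the two equations, left side minus right side. In the variable $\tau$, $\|r_i\|_{s,h}\le ch^{2K}$.

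Fix $\chi\in C_c^\infty(J)$ equal to $1$ on $[0,1]$. Given $(g_1,g_2)$, take $(z,p)$ from Lemma 4.3 and define
$$
\begin{aligned}
\hat g_1&=h\chi\big[\mathcal F(\tilde u+z)-\mathcal F(\tilde u)-r_1\big],\\
\hat g_2&=\chi\big[\mathcal G(\tilde u+z,\tilde\varphi+h^2p)-\mathcal G(\tilde u,\tilde\varphi)-z-r_2\big].
\end{aligned}
$$
A fixed point of this map solves (4.2) for $0\le\tau\le1$. We show that the map is a contraction on the ball $\mathcal E\le h^K$ of $Y^s\times Y^s$, where $\mathcal E=\|g_1\|_{s,h}+\|g_2\|_{s,h}$.

*Linear terms.* Multiplication by $\chi$, multiplication by a fixed smooth function of $(x,h^2\tau)$, and integration over $\Omega$ are bounded in $\|\cdot\|_{s,h}$, uniformly in $h$. So the linear part of $\hat g_1$ has norm at most $ch\mathcal E$, and the part of $\hat g_2$ linear in $p$ has norm at most $ch^2\mathcal E$. By (4.3), the part of $\hat g_2$ linear in $z$ is
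$$
\chi\Big[(q-1)z+\sum_ik_i\int_\Omega l_iz\,dx\Big],
$$
with coefficients evaluated at $(\tilde u,\tilde\varphi)$. Since $q=1$ on $\partial\Omega\times\{0\}$, we have $q-1=dq_1+tq_2$ with smooth $q_1,q_2$. Therefore (4.5) gives $\|(q-1)z\|_{s,h}\le ch\mathcal E$. By (4.4) and (4.5),
$$
\Big\|\int_\Omega l_iz\,dx\Big\|_{s,h}\le ch^{-1/2}\|(d+h)z\|_{s,h}\le ch^{1/2}\mathcal E .
$$
The whole linear part thus has operator norm $O(h^{1/2})$.

*Higher order terms.* By the choice of $s$, the space of functions on $\Omega\times J$ with finite norm $\|\cdot\|_{s,1}$ is a Banach algebra embedded in $C^{2,1}(\overline\Omega\times\overline J)$. Superposition with a smooth function is a smooth map on it. Hence $\mathcal F$ and $\mathcal G$ have bounded second derivatives, in this norm, on a fixed neighbourhood of $(u^0,\varphi^0)$. As functions of $(x,\tau)$, $(\tilde u,\tilde\varphi)$ converge to $(u^0,\varphi^0)$ in this norm when $h\to0$. Moreover,
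$$
\|\cdot\|_{s,h}\le\|\cdot\|_{s,1}\le h^{-s}\|\cdot\|_{s,h}.
$$
On our ball, therefore,
$$
\|z\|_{s,1}+\|p\|_{s,1}\le ch^{K-s},\tag{4.6}
$$
and the Taylor remainders have Lipschitz constant at most $ch^{K-2s}=ch$ in $\|\cdot\|_{s,h}$.

The map has Lipschitz constant $O(h^{1/2})$ and sends $0$ to an element of norm $O(h^{2K})$. For small $h$ it has a fixed point in the ball. The regularity and the convergence follow from (4.6). ∎

### 4.3. Proof of Theorem 4.1

Take $(\bar u,\varphi)$ from Lemma 4.4 and define $\bar\beta=-\partial_\nu\bar u/\bar u$. As $h\to0$, $\bar\beta\to\beta_0$ uniformly. So for small $h$ the trajectory is interior, and $\varphi(0)\neq0$.

The function $\bar q=q(\bar u,\varphi)$ converges uniformly to $q(u^0,\varphi^0)$, and $q(u^0,\varphi^0)\ge1-cd$. Hence, for small $h$,
$$
\bar q\ge\tfrac12-cd^2 .\tag{4.7}
$$
The constants below are independent of $h$, $\beta$ and $u_0$.

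The difference $z=u-\bar u$ satisfies
$$
z_t-\Delta z=\mathcal F(u)-\mathcal F(\bar u),\qquad\partial_\nu z+\beta z=(\bar\beta-\beta)\bar u,\qquad\|z(0)\|_\infty\le h .
$$
Let $Z_\infty=\|z\|_{L^\infty(Q_T)}$. The function $he^{-d/h}$ has normal derivative $1$ on $\partial\Omega$, and its Laplacian is bounded by $c/h$. By (2.2) and comparison, for suitable constants $c_1,c_2$,
$$
|z|\le h+c_1he^{-d/h}+c_2(h^{-1}+Z_\infty)t .
$$
Since $t\le h^2$, it follows that $Z_\infty\le ch$ for small $h$.

Next we show that $z$ is concentrated near the boundary. Testing its equation with $d^2z$ gives
$$
\frac12\frac{d}{dt}\|dz\|_2^2+\|\nabla(dz)\|_2^2=\int_\Omega|\nabla d|^2z^2\,dx+\int_\Omega d^2z\big(\mathcal F(u)-\mathcal F(\bar u)\big)dx\le c\|z\|_2^2 .
$$
Put $Z=\int_{Q_T}z^2$. Integrating twice in time, and then using (4.4), we obtain
$$
\int_0^T\|dz\|_2^2\,dt\le ch^2\big(Z+\|z(0)\|_2^2\big),\qquad\int_0^T\|z\|_1^2\,dt\le ch\big(Z+\|z(0)\|_2^2\big).\tag{4.8}
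$$

Finally, test with $\varphi$. Since $\varphi=\partial_\nu\varphi=0$ on $S_T$, the control disappears:
$$
\frac{d}{dt}\int_\Omega z\varphi\,dx=\int_\Omega\varphi\big(\mathcal F(u)-\mathcal F(\bar u)\big)dx-\int_\Omega z\,\mathcal G(\bar u,\varphi)\,dx .
$$
Write $\int_\Omega\varphi\mathcal F(u)\,dx=\lambda P/R^2$, with $P=\int_\Omega\varphi f(u)\,dx$. Bars denote values at $\bar u$. Both $P-\bar P$ and $R-\bar R$ are $O(\|z\|_1)$, and $\theta=2\bar P/\bar R$. Therefore
$$
\int_\Omega\varphi\big(\mathcal F(u)-\mathcal F(\bar u)\big)dx=\frac{\lambda}{\bar R^2}\int_\Omega(\varphi-\theta)\big(f(u)-f(\bar u)\big)dx+O(\|z\|_1^2).
$$
Expanding $f$ to second order and using $Z_\infty\le ch$, we get
$$
\frac{d}{dt}\int_\Omega z\varphi\,dx\ge\frac12\int_\Omega\bar qz^2\,dx-ch\|z\|_2^2-c\|z\|_1^2 .
$$
By (4.7) and (4.8), the integral of the right side over $(0,T)$ is at least $\frac14Z-ch(Z+\|z(0)\|_2^2)$. For small $h$ this proves (4.1).

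Now take $u_0=\bar u(0)+\varepsilon\varphi(0)$, with $\varepsilon>0$ arbitrarily small. For every $\beta\in U_M$,
$$
\int_\Omega\big(u(T)-\bar u(T)\big)\varphi(T)\,dx\ge(\varepsilon-\varepsilon^2)\|\varphi(0)\|_2^2>0 .
$$
So $\bar u(T)$ cannot be reached from $u_0$ at time $T$, even approximately. ∎

**Remark 4.5.** With $z(0)=0$, (4.1) shows that $\bar\beta$ is the unique minimizer over $U_M$ of the cost $\int_\Omega u(T)\varphi(T)\,dx$. This cost is linear in the state and does not penalize the control. Yet its minimizer never touches $m$ or $M$, and the switching function $\bar u\varphi$ vanishes on all of $S_T$.

## 5. Particular case: an affine conductivity

If $f$ satisfies (H1)–(H2) and is affine on $(0,\infty)$, then $f(u)=f_0+f_1u$ for $u\ge0$, with $f_0,f_1>0$. For nonnegative solutions, put $U=f(u)$ and $\Lambda=\lambda f_1$. The equation becomes
$$
U_t-\Delta U=\frac{\Lambda U}{R^2},\qquad R=\int_\Omega U\,dx .\tag{5.1}
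$$

**Theorem 5.1.** *Let $f$ be as above and let $\Omega$ be any bounded Lipschitz domain. Every interior trajectory is locally exactly controllable, for all $\lambda,T>0$, if and only if $\Omega$ is not a Schiffer domain.*

We need one lemma for each direction.

**Lemma 5.2.** *Suppose that $\Omega$ is not a Schiffer domain. Let $T\le1$ and let $\vartheta\in C([0,T])$ be positive. There is a bounded solution $\zeta$ of the heat equation in $Q_T$, with bounded flux, such that*
$$
\zeta(0)=\zeta(T)=0,\qquad\int_{Q_T}\vartheta\zeta\,dx\,dt\ne0 .
$$

*Proof.* Let $p=N+3$. For $v\in L^p(\omega\times(0,T))$, let $\zeta_v$ solve $\zeta_t-\Delta\zeta=1_\omega v$ in $B$ with zero initial and boundary values. By (P2), $\zeta_v$ and $\nabla\zeta_v$ are bounded. We have
$$
\int_{Q_T}\vartheta\zeta_v=\int_0^T\!\!\int_\omega v\varphi^*,
$$
where $-\varphi^*_t-\Delta\varphi^*=1_\Omega\vartheta$ in $B$, with zero final and boundary values.

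Suppose the lemma is false. Then $\varphi^*|_\omega$ annihilates the kernel of the map $v\mapsto\zeta_v(T)\in L^2(B)$. Since $L^p$ is reflexive, $\varphi^*|_\omega$ lies in the norm closure of the range of the adjoint map. Thus there are solutions $\varphi_n$ of $-\varphi_t-\Delta\varphi=0$ in $B$, vanishing on $\partial B$, that converge to $\varphi^*$ in $L^{p'}(\omega\times(0,T))$.

By Lemma 3.3 with $a=0$ (Remark 3.4), $\varphi_n(t)$ converges in $L^2(B)$ for every $t<T$. Hence $\varphi=\varphi^*-\lim\varphi_n$ satisfies
$$
-\varphi_t-\Delta\varphi=1_\Omega\vartheta\ \text{ in }B\times(0,T),\qquad\varphi=0\ \text{ in }\omega\times(0,T).
$$
As $\varphi(t)\in H^2(B)$ for almost every $t$, both $\varphi$ and $\partial_\nu\varphi$ vanish on $S_T$. Therefore $\psi=\varphi+\int_0^t\vartheta$ solves the backward heat equation in $\Omega$ with zero flux, and its boundary trace is $\int_0^t\vartheta$.

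Let $0=\kappa_0<\kappa_1<\cdots$ be the distinct Neumann eigenvalues of $\Omega$, and let $\psi_k$ be the corresponding projections of $\psi(T/2)$. Then, in $H^1(\Omega)$,
$$
\psi(T/2-\sigma)=\sum_ke^{-\kappa_k\sigma}\psi_k,\qquad0<\sigma<T/2 .
$$
If $g\in L^2(\partial\Omega)$ has mean zero, the Dirichlet series $\sum_ke^{-\kappa_k\sigma}\int_{\partial\Omega}g\psi_k$ vanishes on this interval. All its coefficients therefore vanish. So every $\psi_k$ has constant trace.

The trace of $\psi$ depends on $t$, so one of these constants is nonzero for some $k\ge1$. A multiple of that $\psi_k$ solves (1.2), a contradiction. ∎

**Lemma 5.3.** *Let $e$ solve (1.2) and put $\phi=(1-e)/\kappa$. Let $u\geq0$ solve (1.1) with any bounded $\beta\ge0$, and put $y(t)=\int_\Omega U\phi\,dx$. Then*
$$
y'=R-\kappa y+\frac{\Lambda y}{R^2}.\tag{5.2}
$$
*If $\bar u\ge0$ is a second solution, for which $\bar R^3=2\Lambda\bar y$ on $[0,T]$, and if $y(0)>\bar y(0)$, then $y>\bar y$ on $[0,T]$.*

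*Proof.* We have $\Delta\phi=1-\kappa\phi$ in $\Omega$ and $\phi=\partial_\nu\phi=0$ on $\partial\Omega$. Testing (5.1) with $\phi$ gives (5.2), whatever the flux of $U$.

By (5.2), $y$ stays positive if $y(0)>0$. The arithmetic–geometric mean inequality gives $R+\Lambda y/R^2\ge\frac32(2\Lambda y)^{1/3}$, with equality exactly when $R^3=2\Lambda y$. Hence
$$
(y^{2/3})'\ge(2\Lambda)^{1/3}-\tfrac23\kappa\,y^{2/3},
$$
and equality holds for $\bar y$. Thus $e^{2\kappa t/3}(y^{2/3}-\bar y^{2/3})$ is nondecreasing. ∎

*Proof of Theorem 5.1.* Suppose first that $\Omega$ is not a Schiffer domain. As before, we may assume $T\le1$. If $v$ solves the heat equation in $Q_T$ and $P=\int_\Omega v\,dx$ is positive on $[0,T]$, then a direct computation shows that
$$
U=\rho v,\qquad\rho(t)^2=1+2\Lambda\int_0^tP^{-2},\qquad\rho>0,\tag{5.3}
$$
solves (5.1). The reference trajectory has this form, with $\bar\rho=\exp(\Lambda\int_0^t\bar R^{-2})$ and $\bar v=\bar U/\bar\rho$.

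Take $z$ from Remark 3.4, with $z_0=f_1(u_0-\bar u(0))$. Take $\zeta$ from Lemma 5.2, with $\vartheta=\bar P^{-3}$. Put $v=\bar v+z+s\zeta$, $s\in\mathbb R$. At $z=0$, $s=0$, the derivative of $\int_0^TP^{-2}dt$ with respect to $s$ is $-2\int_{Q_T}\vartheta\zeta\ne0$. For small $\|z_0\|_\infty$, the implicit function theorem therefore gives $s=O(\|z_0\|_\infty)$ with $\rho(T)=\bar\rho(T)$.

Define $U$ by (5.3) and let $u=(U-f_0)/f_1$. Then $u(0)=u_0$ and $u(T)=\bar u(T)$. Both $u$ and its flux are uniformly close to those of $\bar u$. So $u>0$, and $u$ solves (1.1) with the admissible control $\beta=-\partial_\nu u/u$.

Now suppose that (1.2) has a solution. We construct an interior trajectory with $\bar R^3=2\Lambda\bar y$. Note that $\int_\Omega\phi\,dx=|\Omega|/\kappa$, because $\int_\Omega e\,dx=0$. Put
$$
\sigma=\frac{\kappa|\Omega|f(1)}{3f_1\beta_0|\partial\Omega|}.
$$
Let $\bar u_0\in C(\overline\Omega)$ take values between $\sigma$ and $1$, equal $\sigma$ on $\partial\Omega$, and equal $1$ outside a thin boundary layer. Put $R_0=\int_\Omega f(\bar u_0)\,dx$ and $y_0=\int_\Omega f(\bar u_0)\phi\,dx$. If the layer is thin enough, then
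$$
y_0>0,\qquad m<\frac{\kappa R_0}{3f_1\sigma|\partial\Omega|}<M .\tag{5.4}
$$

Choose $\lambda$ so that $R_0^3=2\Lambda y_0$. Let $\bar R$ solve $\bar R'=\Lambda/\bar R-\kappa\bar R/3$ with $\bar R(0)=R_0$. Let $\bar U$ solve the linear problem
$$
\bar U_t-\Delta\bar U=\frac{\Lambda\bar U}{\bar R^2},\qquad\partial_\nu\bar U=-\frac{\kappa\bar R}{3|\partial\Omega|},\qquad\bar U(0)=f(\bar u_0).
$$
Both $\int_\Omega\bar U\,dx$ and $\bar R$ solve $X'=\Lambda X/\bar R^2-\kappa\bar R/3$ with $X(0)=R_0$, so they coincide. Likewise, $\bar y=\int_\Omega\bar U\phi\,dx$ and $\bar R^3/(2\Lambda)$ solve (5.2), with $R=\bar R$ and initial value $y_0$, so they coincide.

By (P1), $\bar u=(\bar U-f_0)/f_1$ is continuous up to $t=0$. By (5.4), for small $T$ it is an interior trajectory, with control
$$
\bar\beta=\frac{\kappa\bar R}{3f_1|\partial\Omega|\,\bar u}.
$$
For $u_0=\bar u_0+\varepsilon$, with any $\varepsilon>0$, we have $y(0)>\bar y(0)$. Lemma 5.3 shows that $u(T)\ne\bar u(T)$ for every control. ∎

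This also completes the proof of Theorem 2.1.

## 6. Example

On a round wire the obstruction can occur at a steady state with a constant heat transfer coefficient, and then it lasts for all time. Let $\Omega$ be the unit disc and let $f(u)=1+\max(u,0)$. Let $j\approx3.832$ be the first positive zero of the Bessel function $J_1$. Then $e(x)=J_0(j|x|)/J_0(j)$ solves (1.2) with $\kappa=j^2$. Since $J_0$ decreases on $[0,j]$ and $J_0(j)<0$, the function $\phi=(1-e)/\kappa$ is positive in $\Omega$.

The number $k=j/\sqrt3\approx2.212$ is smaller than the first zero of $J_0$, which is about $2.405$. For any $A>1/J_0(k)$, the formulas
$$
\bar u(x)=AJ_0(k|x|)-1,\qquad\bar\beta=\frac{AkJ_1(k)}{AJ_0(k)-1},\qquad\lambda=\big(2\pi AJ_1(k)\big)^2
$$
define a positive steady state of (1.1), with $\lambda/\bar R^2=k^2=\kappa/3$. It is interior whenever $m<\bar\beta<M$. Equation (5.2) gives $\bar R=2k^2\bar y$, that is, $\bar R^3=2\lambda\bar y$.

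Let $u_0\ge\bar u$ with $u_0\not\equiv\bar u$. By Lemma 5.3,
$$
\int_\Omega\big(u(t)-\bar u\big)\phi\,dx>0\qquad\text{for all }t\ge0
$$
and for every bounded $\beta\ge0$. However strongly and however long the wire is cooled, some part of it is always hotter than $\bar u$. By Theorem 3.1, nothing of this kind happens near an interior steady state of a polygonal wire, however closely the polygon approximates the disc.
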